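# Sharp Spectral Bounds for Linear Dynamical Systems Learned with the Least Square Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-square transition matrix of a Linear Dynamical System (LDS) can be unstable. For a centered sequence of $\tau$ states in $\mathbb R^n$ whose last state has leverage $h$, Huang et al. bounded its spectral radius by $\min(b_1,1+\sqrt{nb_1})$, where $b_1=1/(1-h)$. We prove that the product of the moduli of all its unstable eigenvalues is at most $\sqrt{b_1(\tau+1-b_1)/\tau}$, and we construct sequences of every length that attain this value. With the length left free and $0<h<1$, we determine exactly which matrices are least-square solutions. For $\tau\ge16$ and $n\le\tau-3$, we also find the exact largest spectral radius under a given upper limit on $h$, whenever that radius is at least one. Without a limit on $h$, it lies between $\sqrt\tau/2$ and $(\tau+1)/(2\sqrt\tau)$. Instability first becomes possible at $h\sim\pi^2/\tau^2$.

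## 1 Introduction

Linear Dynamical Systems (LDSs) are a common model for videos and other time series. The subspace method of [Doretto *et al.*, 2003] centers the observations, extracts states by PCA, and fits the transition matrix by Least Squares (LS). The fitted matrix $\mathbf A_l$ may have eigenvalues outside the unit disk, in which case simulated sequences can diverge.

Many methods repair this defect. They use zero padding [Maciejowski, 1995], semidefinite programming [Lacy and Bernstein, 2003], constraint generation [Siddiqi *et al.*, 2007], parametrizations of stable matrices [Mamakoukas *et al.*, 2020], projection [Jongeneel *et al.*, 2021], or closed-form stable estimators [Rong and Solo, 2024]. Our question is how unstable $\mathbf A_l$ itself can be. The closest result is Theorem 2 of [Huang *et al.*, 2016]:

$$\rho(\mathbf A_l)\le\min(b_1,b_2),\qquad b_1=\frac1{1-h},\qquad b_2=1+\sqrt{\frac n{1-h}},\tag{1}$$

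where $h$ is the leverage of the last state. We know of no later improvement of Eq. (1). One can replace its right side by $\sqrt{b_1}$ using only the standard fact that sample canonical correlations are at most one. We therefore take $\sqrt{b_1}$ as the baseline and claim no novelty for it.

Several other works are related. Locating the roots of a predictor through Rayleigh quotients of a shift is an idea found in [Delsarte *et al.*, 1987]. The product of the unstable eigenvalues governs stabilization under a signal-to-noise constraint [Braslavsky *et al.*, 2007]. LS is inconsistent when an explosive eigenvalue has geometric multiplicity above one [Nielsen, 2008]. Centering forces the eigenvalues to be roots of unity when $n=\tau-1$ [Chen *et al.*, 2012], and its relation to affine models is studied in [Hirsh *et al.*, 2019].

This paper makes three contributions.

i) We bound the product of all unstable eigenvalue moduli by a quantity $\beta$ that is independent of $n$ and strictly below $\sqrt{b_1}$ for $h>0$. Equality occurs at every length.

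ii) For $0<h<1$ and unrestricted length, we give a necessary and sufficient condition for a matrix to be an LS solution.

iii) For $\tau\ge16$, we give an explicit bound on $\rho(\mathbf A_l)$. When $n\le\tau-3$, it is attained at every leverage from the onset of instability up to the leverage of the overall worst case, which is $1-(2+o(1))/\tau$.

Section 2 fixes the notation and Section 3 proves these results. Section 4 applies them to the weighted-least-square method, and Section 5 concludes.

## 2 Preliminaries

### 2.1 The LS Solution

Let $N=\tau-1$. We call $\mathbf X=[\mathbf x_1,\dots,\mathbf x_\tau]\in\mathbb R^{n\times\tau}$ *admissible* if it has rank $n$ and $\sum_t\mathbf x_t=\mathbf 0$. Write

$$\mathbf X_0=[\mathbf x_1,\dots,\mathbf x_N],\quad \mathbf X_1=[\mathbf x_2,\dots,\mathbf x_\tau],\quad \mathbf v=\mathbf x_\tau,$$

$$\mathbf G=\mathbf X_0\mathbf X_0^{\rm T},\qquad \mathbf\Sigma=\mathbf X\mathbf X^{\rm T}=\mathbf G+\mathbf v\mathbf v^{\rm T}.$$

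Since $\mathbf v=-\mathbf X_0\mathbf 1$, the matrix $\mathbf X_0$ has rank $n$. The error $J^2(\mathbf A)=\|\mathbf X_1-\mathbf A\mathbf X_0\|_F^2$ therefore has the unique minimizer $\mathbf A_l=\mathbf X_1\mathbf X_0^{\rm T}\mathbf G^{-1}$.

The *leverage* $h$ and an equivalent parameter $q$ are

$$h=\mathbf v^{\rm T}\mathbf\Sigma^{-1}\mathbf v,\qquad q=\mathbf v^{\rm T}\mathbf G^{-1}\mathbf v=\frac h{1-h}=b_1-1.$$

With the orthogonal projector $\mathbf\Pi=\mathbf X_0^{\rm T}\mathbf G^{-1}\mathbf X_0$, we have $q=\|\mathbf\Pi\mathbf 1\|^2$. Hence $0\le q\le N$.

A change of state basis conjugates $\mathbf A_l$ and preserves $h$. The subspace method uses $\mathbf X=\mathbf S\mathbf V^{\rm T}$, obtained from the SVD of the centered observations. This sequence is admissible, and $h$ is the squared norm of the last row of $\mathbf V$, as in [Huang *et al.*, 2016]. Conversely, the method returns any admissible sequence, up to a change of basis, when that sequence is its input.

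### 2.2 Measures of Instability

Order the eigenvalues of $\mathbf A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. The matrix is *stable* if $\rho(\mathbf A)=|\lambda_1|\le1$. Its *Mahler measure* is

$$M(\mathbf A)=\prod_{i=1}^n\max(1,|\lambda_i|)\ \ge\ \rho(\mathbf A).$$

If $\boldsymbol\xi^*\mathbf A_l=\lambda\boldsymbol\xi^*$ and $f_t=\boldsymbol\xi^*\mathbf x_t$, then $\mathbf X_1\mathbf X_0^{\rm T}=\mathbf A_l\mathbf G$ gives

$$\sum_{t=1}^Nf_{t+1}\bar f_t=\lambda\sum_{t=1}^N|f_t|^2.\tag{2}$$

Let $\mathbf Z$ be the $N\times N$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Its eigenvalues are $\cos(j\pi/\tau)$ for $1\le j\le N$, so $\|\mathbf Z\|_2=\cos(\pi/\tau)$.

## 3 Spectral Analysis on the LS Solution

### 3.1 A Contractive Form of $\mathbf A_l$

Choose a state basis in which $\mathbf\Sigma=\mathbf I$ and $\mathbf v=\sqrt h\,\mathbf e_n$, and let $\mathbf L$ be the LS solution in this basis. This is the reduced matrix $\mathbf L$ of [Huang *et al.*, 2016]. Define $\beta\ge1$ by

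$$\beta^2=\frac{b_1(\tau+1-b_1)}\tau=(1+q)\Big(1-\frac q\tau\Big)=\frac{(\tau+1)^2}{4\tau}-\frac{(q-N/2)^2}{\tau}.\tag{3}$$

**Theorem 1.** *For every admissible sequence, $\mathbf L=\mathbf Q\,\mathrm{diag}(1,\dots,1,\beta)$ with $\|\mathbf Q\|_2\le1$.*

*Proof.* The residual $\mathbf E=\mathbf X_1-\mathbf L\mathbf X_0$ satisfies $\mathbf E\mathbf X_0^{\rm T}=\mathbf 0$. Therefore

$$\mathbf I=\mathbf x_1\mathbf x_1^{\rm T}+\mathbf X_1\mathbf X_1^{\rm T}=\mathbf L\mathbf G\mathbf L^{\rm T}+\mathbf x_1\mathbf x_1^{\rm T}+\mathbf E\mathbf E^{\rm T}.$$

Centering gives $\mathbf X_1\mathbf 1=-\mathbf x_1$ and $\mathbf X_0\mathbf 1=-\mathbf v$. Since $\mathbf E\mathbf\Pi=\mathbf 0$, it follows that

$$\mathbf L\mathbf v=\mathbf x_1+\mathbf E(\mathbf I-\mathbf\Pi)\mathbf 1.$$

We have $1+\|(\mathbf I-\mathbf\Pi)\mathbf 1\|^2=\tau-q$. By the Cauchy–Schwarz inequality, every real $\boldsymbol\xi$ satisfies

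$$(\boldsymbol\xi^{\rm T}\mathbf L\mathbf v)^2\le(\tau-q)\big((\boldsymbol\xi^{\rm T}\mathbf x_1)^2+\|\mathbf E^{\rm T}\boldsymbol\xi\|^2\big).$$

Consequently,

$$\mathbf L\Big(\mathbf G+\frac{\mathbf v\mathbf v^{\rm T}}{\tau-q}\Big)\mathbf L^{\rm T}\preceq\mathbf I.$$

The middle matrix is diagonal. Its first $n-1$ entries are $1$, and its last entry is $1-h+h/(\tau-q)=\beta^{-2}$. □

### 3.2 The Upper-bound of the Unstable Spectrum

**Theorem 2.** *For every admissible sequence,*

$$\rho(\mathbf A_l)\le M(\mathbf A_l)\le\beta\le\min\Big(\sqrt{b_1},\ \frac{\tau+1}{2\sqrt\tau}\Big),$$

*and $\beta<\sqrt{b_1}$ if $h>0$. In particular, $|\lambda_k|\le\beta^{1/k}$ for every $k$.*

*Proof.* By Theorem 1, the singular values of $\mathbf L$ satisfy $\sigma_1\le\beta$ and $\sigma_i\le1$ for $i\ge2$. Weyl's inequality [Weyl, 1949] states that $\prod_{i\le k}|\lambda_i|\le\prod_{i\le k}\sigma_i$ for every $k$. Thus $M(\mathbf A_l)\le\beta$. The bounds on $\beta$ follow from Eq. (3). □

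Since $\sqrt{b_1}\le\min(b_1,b_2-1)$, this improves both branches of Eq. (1). The bound $\beta$ also returns to $1$ at $q=N$, where Eq. (1) is weakest (Table 1).

**Corollary 1.** *If $h$ takes its largest possible value $(\tau-1)/\tau$, then $\mathbf A_l$ is stable.*

Table 1: The bounds for $\tau=149$ and $n=40$, the sizes used for the *steam* sequence in [Huang *et al.*, 2016].

| $h$ | 0.5 | 0.9 | 0.99 | 148/149 |
|---|---|---|---|---|
| $\min(b_1,b_2)$ | 2 | 10 | 64.2 | 78.2 |
| $\sqrt{b_1}$ | 1.414 | 3.16 | 10 | 12.2 |
| $\beta$ | 1.409 | 3.07 | 5.79 | 1 |

Sequences attaining $\beta$ come from the polynomial $\psi(z)=\sum_{j=0}^N(\tau-j)z^j$.

**Theorem 3.** *Let $\tau\ge2$, let $\chi$ be a real monic divisor of $\psi$ of degree $n\ge1$, and put $p=|\chi(0)|$. There is an admissible $n\times\tau$ sequence with*

$$h=\frac\tau{\tau+1}(1-p^{-2})\qquad\text{and}\qquad M(\mathbf A_l)=\beta.$$

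*As $\chi$ and its degree vary, these leverages come within $4\log(2\tau+1)/\tau$ of every point of $[0,N/\tau]$.*

*Proof.* Let $\mathbf F$ be the companion matrix of $\chi$ and $\mathbf b$ a real cyclic vector. Set $\mathbf x_1=\mathbf b$ and $\mathbf x_{t+1}=\mathbf F\mathbf x_t+\mathbf b$. These states span $\mathbb R^n$, and their sum is $\psi(\mathbf F)\mathbf b=\mathbf 0$.

Multiplying $\mathbf X_1=\mathbf F\mathbf X_0+\mathbf b\mathbf 1^{\rm T}$ by $\mathbf 1$ gives $\mathbf F\mathbf v=\tau\mathbf b$. It follows that

$$\mathbf A_l=\mathbf F-\mathbf b\mathbf v^{\rm T}\mathbf G^{-1}=\mathbf F(\mathbf I-\mathbf v\mathbf v^{\rm T}\mathbf G^{-1}/\tau),$$

$$\mathbf G+\mathbf v\mathbf v^{\rm T}=\mathbf b\mathbf b^{\rm T}+\mathbf X_1\mathbf X_1^{\rm T}=\mathbf F\mathbf G\mathbf F^{\rm T}-\tau\mathbf b\mathbf b^{\rm T}=\mathbf F(\mathbf G-\mathbf v\mathbf v^{\rm T}/\tau)\mathbf F^{\rm T}.$$

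Taking determinants yields $|\det\mathbf A_l|=p(1-q/\tau)$ and $1+q=p^2(1-q/\tau)$. The second identity gives the stated $h$. Together they give $|\det\mathbf A_l|=\beta$, so $M(\mathbf A_l)=\beta$ by Theorem 2.

Every root of $\psi$ satisfies $\sum_{t=1}^\tau z^t=\tau$, and hence $z^{\tau+1}=(\tau+1)z-\tau$. Thus $1\le|z|^\tau\le2\tau+1$. Multiplying in the real irreducible factors of $\psi$ one at a time moves $p$ from $1$ to $\tau$, and $h$ from $0$ to $N/\tau$. Each step increases $\log p^2$, and therefore $h$, by at most $4\log(2\tau+1)/\tau$. □

### 3.3 The Set of All LS Solutions

For fixed $h$, the bound $\beta$ increases to $\sqrt{b_1}$ with the length. When the length is free, there is exactly one further restriction on $\mathbf A_l$.

**Theorem 4.** *Let $0<h<1$ and $\mathbf A\in\mathbb R^{n\times n}$. Then $\mathbf A$ is the LS solution of some admissible sequence with leverage $h$ if and only if*

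*(a) $M(\mathbf A)^2<b_1$, and*

*(b) every eigenvalue of $\mathbf A$ with $|\lambda|\ge1$ has geometric multiplicity one.*

*In that case, such sequences exist for all sufficiently large $\tau$.*

*Proof.* Condition (a) is necessary by Theorem 2. If $\lambda$ has geometric multiplicity at least two, some left eigenvector satisfies $\boldsymbol\xi^*\mathbf v=0$. Then $f_\tau=0$ in Eq. (2), so $|\lambda|\le\|\mathbf Z\|_2<1$. Thus (b) is necessary. Now assume (a) and (b).

*Step 1: choosing the moments.* We find $\mathbf G\succ0$ and $\mathbf v$ such that

$$\mathbf v^{\rm T}\mathbf G^{-1}\mathbf v=b_1-1,\qquad \mathbf A\mathbf G\mathbf A^{\rm T}\prec\mathbf\Sigma:=\mathbf G+\mathbf v\mathbf v^{\rm T}.\tag{4}$$

This step uses the Gramian familiar from minimum-energy stabilization; compare [Braslavsky *et al.*, 2007].

If $\rho(\mathbf A)<1$, take $\mathbf G=\sum_{j\ge0}\mathbf A^j(\mathbf A^j)^{\rm T}$ and any $\mathbf v$ of the required size. Otherwise, change the real basis so that $\mathbf A=\mathbf A_u\oplus\mathbf A_s$, where the $k\times k$ block $\mathbf A_u$ carries the eigenvalues with $|\lambda|\ge1$. By (b), it has a real cyclic vector $\mathbf v_u$. By (a), there is $c>1$ with $c^{2k}M(\mathbf A)^2=b_1$. The matrix

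$$\mathbf G_u=\sum_{j\ge1}c^{-2j}(\mathbf A_u^{-j}\mathbf v_u)(\mathbf A_u^{-j}\mathbf v_u)^{\rm T}\succ0$$

satisfies $c^2\mathbf A_u\mathbf G_u\mathbf A_u^{\rm T}=\mathbf G_u+\mathbf v_u\mathbf v_u^{\rm T}$. Determinants give $1+\mathbf v_u^{\rm T}\mathbf G_u^{-1}\mathbf v_u=b_1$. Eq. (4) then holds with $\mathbf v=(\mathbf v_u,\mathbf 0)$ and $\mathbf G=\mathbf G_u\oplus\sum_{j\ge0}\mathbf A_s^j(\mathbf A_s^j)^{\rm T}$.

*Step 2: moments of centered sequences.* For a square-summable sequence $\mathbf y=(\mathbf y_t)_{t\in\mathbb Z}$ in $\mathbb R^n$, put

$$\Gamma(\mathbf y)=\Big(\sum_t\mathbf y_t\mathbf y_t^{\rm T},\ \sum_t\mathbf y_{t+1}\mathbf y_t^{\rm T}\Big).$$

This map is continuous on $\ell^2$. Let $\mathcal K$ be the set of its values on finitely supported sequences with sum zero. It is a convex cone, because sequences can be scaled and can be concatenated with a zero between them.

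Such sequences are dense in $\ell^2$. To see this, truncate a given sequence, cancel its sum $\mathbf s$ by placing $m$ entries $-\mathbf s/m$ on its left, and let $m\to\infty$. Hence $\Gamma(\mathbf y)\in\overline{\mathcal K}$ for every $\mathbf y\in\ell^2$.

For $\rho(\mathbf F)<1$, the sequence $\mathbf y^{\mathbf g}=(\dots,\mathbf F^2\mathbf g,\mathbf F\mathbf g,\mathbf g,\mathbf 0,\dots)$ has

$$\Gamma(\mathbf y^{\mathbf g})=(\mathbf\Omega_{\mathbf g},\mathbf\Omega_{\mathbf g}\mathbf F^{\rm T}),\qquad\mathbf\Omega_{\mathbf g}=\sum_{j\ge0}(\mathbf F^j\mathbf g)(\mathbf F^j\mathbf g)^{\rm T}.$$

Among pairs with symmetric first component, consider the open set

$$\mathcal O=\{(\mathbf\Omega,\mathbf\Omega\mathbf F^{\rm T}):\ \mathbf\Omega\succ0,\ \mathbf\Omega\succ\mathbf F\mathbf\Omega\mathbf F^{\rm T}\}.$$

At a point of $\mathcal O$ we have $\rho(\mathbf F)<1$. Writing $\mathbf\Omega-\mathbf F\mathbf\Omega\mathbf F^{\rm T}=\sum_i\mathbf g_i\mathbf g_i^{\rm T}$ gives $\mathbf\Omega=\sum_i\mathbf\Omega_{\mathbf g_i}$. Thus $\mathcal O\subset\overline{\mathcal K}$. A finite-dimensional convex set has the same interior as its closure, so $\mathcal O\subset\mathcal K$.

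*Step 3: prescribing the last state.* Put $\mathbf F=\mathbf G\mathbf A^{\rm T}\mathbf\Sigma^{-1}$, so that $\mathbf\Sigma\mathbf F^{\rm T}=\mathbf A\mathbf G$. Eq. (4) says that $\|\mathbf\Sigma^{-1/2}\mathbf A\mathbf G^{1/2}\|_2<1$. Transposing gives $\mathbf F\mathbf\Sigma\mathbf F^{\rm T}\prec\mathbf G\preceq\mathbf\Sigma$, and in particular $\rho(\mathbf F)<1$. The matrix $\mathbf\Omega=\mathbf\Sigma-\mathbf\Omega_{\mathbf v}$ satisfies

$$\mathbf\Omega-\mathbf F\mathbf\Omega\mathbf F^{\rm T}=\mathbf G-\mathbf F\mathbf\Sigma\mathbf F^{\rm T}\succ0.$$

Hence $\mathbf\Omega\succ0$ and $(\mathbf\Sigma,\mathbf A\mathbf G)-\Gamma(\mathbf y^{\mathbf v})\in\mathcal O$.

Approximate $\mathbf y^{\mathbf v}$ as in Step 2 by a finite zero-sum sequence $\mathbf y'$ that still ends in $\mathbf v$. For a close enough approximation, $(\mathbf\Sigma,\mathbf A\mathbf G)-\Gamma(\mathbf y')$ remains in $\mathcal O$. It therefore equals $\Gamma(\mathbf y'')$ for a finite zero-sum sequence $\mathbf y''$.

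The sequence $\mathbf X=[\mathbf y'',\mathbf 0,\mathbf y']$ is centered and ends in $\mathbf v$. It has $\mathbf X_0\mathbf X_0^{\rm T}=\mathbf G$ and $\mathbf X_1\mathbf X_0^{\rm T}=\mathbf A\mathbf G$, as required. Leading zeros give every greater length. □

**Corollary 2.** *For $0<h<1$ and $1\le k\le n$, the supremum of $|\lambda_k(\mathbf A_l)|$ over admissible sequences of all lengths with leverage $h$ is $(1-h)^{-1/(2k)}$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, apply Theorem 4 to diagonal matrices with $k$ distinct entries just below this value and all other entries zero. □

Condition (b) is a finite-sample counterpart of the inconsistency in [Nielsen, 2008].

### 3.4 The Exact Spectral Radius at a Fixed Length

The sequences of Theorem 3 may spread their instability over many eigenvalues. We now find how large a single eigenvalue can be.

Let $U_j$ be the Chebyshev polynomials of the second kind, so that $U_{j}(\cos\theta)=\sin((j+1)\theta)/\sin\theta$. For $\nu\ge\nu_0:=\cos\frac\pi{\tau+1}$ and $\epsilon=\pm1$, define

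$$u_t=\frac{U_{t-1}(\nu)}{U_N(\nu)},\qquad a_\epsilon=\sum_{t=1}^\tau\epsilon^{\tau-t}u_t,\qquad \delta_\epsilon=\frac{(\nu-\epsilon)a_\epsilon^2}{\tau+1-2a_\epsilon},\qquad \Phi_\epsilon(\nu)=\frac{u_N}2-\delta_\epsilon.$$

The value at $\nu=\epsilon=1$ is defined by continuity. We abbreviate $\Phi=\Phi_-$.

**Lemma 1.** *Let $\tau\ge3$ and $\nu\ge\nu_0$. Every real sequence $f_1,\dots,f_\tau$ satisfies*

$$\epsilon\sum_{t=1}^Nf_tf_{t+1}\le\nu\sum_{t=1}^Nf_t^2+\frac{u_N}2f_\tau^2.\tag{5}$$

*If its sum is zero, then*

$$\epsilon\sum_{t=1}^Nf_tf_{t+1}\le\nu\sum_{t=1}^Nf_t^2+\Phi_\epsilon(\nu)f_\tau^2.\tag{6}$$

*Equality in Eq. (6) holds for a unique zero-sum sequence $f^\nu$ with $f^\nu_\tau=1$. The function $\Phi_\epsilon$ is smooth and convex, and*

$$\Phi_\epsilon'(\nu)=-\sum_{t=1}^N(f_t^\nu)^2\le-1/N.$$

*Proof.* The matrix $\mathbf H=\nu\mathbf I-\epsilon\mathbf Z$ is positive definite, which settles the case $f_\tau=0$. Otherwise scale so that $f_\tau=1$. Let $\mathbf f=(f_t)_{t=1}^N$ and $\tilde{\mathbf u}=(\epsilon^{\tau-t}u_t)_{t=1}^N$. The Chebyshev recurrence gives $\mathbf H\tilde{\mathbf u}=\frac\epsilon2\mathbf e_N$. Hence

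$$\epsilon\sum_{t=1}^Nf_tf_{t+1}-\nu\|\mathbf f\|^2=\epsilon f_N-\mathbf f^{\rm T}\mathbf H\mathbf f=\frac{u_N}2-(\mathbf f-\tilde{\mathbf u})^{\rm T}\mathbf H(\mathbf f-\tilde{\mathbf u}),$$

which proves Eq. (5).

The zero-sum condition is $\mathbf 1^{\rm T}(\mathbf f-\tilde{\mathbf u})=-a_\epsilon$. Under this condition, the last quadratic form has minimum $a_\epsilon^2/(\mathbf 1^{\rm T}\mathbf H^{-1}\mathbf 1)$. The minimum is attained exactly when $\mathbf f-\tilde{\mathbf u}$ is parallel to $\mathbf H^{-1}\mathbf 1$.

Let $\tilde{\mathbf u}^{\rm rev}$ be $\tilde{\mathbf u}$ in reverse order. From $\mathbf H\mathbf 1=(\nu-\epsilon)\mathbf 1+\frac\epsilon2(\mathbf e_1+\mathbf e_N)$ we obtain

$$(\nu-\epsilon)\mathbf H^{-1}\mathbf 1=\mathbf 1-\tilde{\mathbf u}-\tilde{\mathbf u}^{\rm rev},\qquad(\nu-\epsilon)\mathbf 1^{\rm T}\mathbf H^{-1}\mathbf 1=\tau+1-2a_\epsilon.$$

The minimum is therefore $\delta_\epsilon$, proving Eq. (6). For $\nu\ne\epsilon$, the extremal vector is

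$$\mathbf f^\nu=\tilde{\mathbf u}-\gamma(\mathbf 1-\tilde{\mathbf u}-\tilde{\mathbf u}^{\rm rev}),\qquad\gamma=\frac{a_\epsilon}{\tau+1-2a_\epsilon}.\tag{7}$$

We have expressed $\Phi_\epsilon$ as a maximum of affine functions of $\nu$, with a maximizer that depends smoothly on $\nu$. This gives convexity and the derivative. Finally, $\mathbf 1^{\rm T}\mathbf f^\nu=-1$ implies $\|\mathbf f^\nu\|^2\ge1/N$. □

The next lemma shows that negative real eigenvalues are the worst. Its first part handles positive eigenvalues, and its second handles nonreal ones.

**Lemma 2.** *Let $\tau\ge16$, $w=\sqrt{(\tau-2)/2}$, $\nu_1=(w+w^{-1})/2$ and $q_0=-1/\Phi'(\nu_0)$. Then*

*(a) $\Phi_+\le\Phi$ on $[\nu_0,\infty)$;*

*(b) $\Phi\ge u_N/4>0$ on $[\nu_0,\nu_1]$;*

*(c) $\nu_0+q_0\Phi(\nu_0)<1$.*

*Proof.* By continuity we may assume $\nu\ne1$. Write $\nu=\cos\theta$, with $0<\theta\le\pi/(\tau+1)$ if $\nu<1$ and $\theta=i\eta$, $\eta>0$, if $\nu>1$. Put

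$$s=\tan(\theta/2),\qquad T=\tan(\tau\theta/2),\qquad\kappa=s/T.$$

In both cases $s^2$, $T^2$, $sT$ and $\kappa$ are real, and

$$0<\kappa<1,\qquad-\kappa\le sT\le1,\qquad 1+s^2=2/(1+\nu)>0.$$

Summing $u_t=\sin(t\theta)/\sin(\tau\theta)$ gives $2a_+-1=1/\kappa$. Replacing $\theta$ by $\theta+\pi$ gives $2a_--1=\kappa$ for odd $\tau$ and $2a_--1=-sT$ for even $\tau$. In either case $-1\le2a_--1\le\kappa$, and in particular $0\le a_-\le1$. Since $(1+y)^2/(\tau-y)$ increases on $[-1,1]$,

$$\delta_-\le\frac{(1+\kappa)^2}{2(1+s^2)(\tau-\kappa)}.\tag{8}$$

(a) Substituting $a_+$ and $\nu-1=-2s^2/(1+s^2)$ gives

$$\delta_+=\frac{(1+\kappa)^2}{2(1+s^2)D},\qquad D=\frac{1/\kappa-\tau}{T^2}.$$

The proof of Lemma 1 shows that $\delta_+>0$, so $D>0$. Moreover,

$$\tau-\kappa-D=\frac{\tau(1+T^2)-sT-T/s}{T^2}=\frac{\tau-\sin(\tau\theta)/\sin\theta}{\sin^2(\tau\theta/2)}.$$

The last numerator and denominator are both positive for $\nu<1$ and both negative for $\nu>1$. Hence $D<\tau-\kappa$, and Eq. (8) gives $\delta_-\le\delta_+$.

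(b) We have

$$u_N=\frac{(1+sT)(1-\kappa)}{1+s^2}\ge\frac{(1-\kappa)^2}{1+s^2}.$$

By Eq. (8), it suffices to show that $2\zeta^2\le N$, where $\zeta=(1+\kappa)/(1-\kappa)$.

The vector $(u_t)_{t=1}^N=\frac12\sum_{j\ge0}\nu^{-j-1}\mathbf Z^j\mathbf e_N$ is entrywise positive and decreasing in $\nu$. Thus $\kappa=1/(2a_+-1)$ and $\zeta$ increase with $\nu$, and only $\nu=\nu_1$ needs checking. There $e^\eta=w$, so

$$\zeta=\frac{\sinh((\tau+1)\eta/2)}{\sinh(N\eta/2)}\le\frac w{1-w^{-N}}.$$

Since $w\ge2$, we have $w^N\ge2N$ and $(1-w^{-N})^2\ge1-1/N$. Therefore $2\zeta^2\le(N-1)/(1-1/N)=N$.

(c) At $\theta=\pi/(\tau+1)$ we have $u_t=\sin(t\theta)/\sin\theta\ge1$ for $1\le t\le\tau$. Thus $\|\mathbf 1\|\le\|\tilde{\mathbf u}\|$, and

$$\|\tilde{\mathbf u}\|^2=\frac{\tau+1}{2\sin^2\theta}-1\ge\frac N{2\sin^2\theta}.$$

In Eq. (7) with $\epsilon=-1$, we have $0\le\gamma\le1/N$. The triangle inequality gives $\|\mathbf f^{\nu_0}\|\ge(1-1/N)\|\tilde{\mathbf u}\|$. Hence

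$$q_0=\|\mathbf f^{\nu_0}\|^{-2}\le\frac{2\sin^2\theta}{N(1-1/N)^2}<\frac{\sin^2\theta}2\le1-\nu_0.$$

The claim follows because $\Phi(\nu_0)\le u_N/2=\cos\theta<1$. □

For $\tau\ge16$, the two lemmas show that $\Phi$ has a unique zero $\nu_*$ in $[\nu_0,\infty)$, and that $\nu_*>\nu_1>1$. Define

$$q_*=-\frac1{\Phi'(\nu_*)},\qquad R_\tau(q)=\min_{\nu_0\le\nu\le\nu_*}\{\nu+q\,\Phi(\nu)\}.$$

Evaluating $R_\tau$ is a convex minimization of an explicit rational function of one variable.

**Theorem 5.** *Let $\tau\ge16$.*

*(a) Every admissible sequence of length $\tau$ satisfies $\rho(\mathbf A_l)\le R_\tau(q)$.*

*(b) For every $1\le n\le\tau-3$ and every $q\in[q_0,q_*]$, some admissible $n\times\tau$ sequence with this $q$ attains equality.*

*(c) $R_\tau(q)<1$ for $q\le q_0$, and $R_\tau(q)=\nu_*$ for $q\ge q_*$. Moreover,*

$$\frac{\sqrt\tau}2\le\nu_*\le\frac{\tau+1}{2\sqrt\tau},\qquad\Big|q_*-\frac N2\Big|\le\sqrt\tau.$$

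*Proof.* (a) Fix an eigenvalue $\lambda$ and a number $\nu\in[\nu_0,\nu_*]$, so that $\Phi(\nu)\ge0$. We show that $|\lambda|\le\nu+q\Phi(\nu)$.

Suppose $\lambda$ is real. Choose a real left eigenvector with $\boldsymbol\xi^{\rm T}\mathbf G\boldsymbol\xi=1$. The sequence $f_t=\boldsymbol\xi^{\rm T}\mathbf x_t$ has sum zero, and $f_\tau^2\le q$ by Cauchy–Schwarz. Choose $\epsilon$ with $\epsilon\lambda=|\lambda|$. Eqs. (2) and (6) and Lemma 2(a) give the claim.

Suppose $\lambda$ is not real and $\nu\ge\nu_1$. Since $\bar\lambda$ is another eigenvalue, Theorem 2 and $\tau\ge16$ give

$$|\lambda|^2\le M(\mathbf A_l)\le\frac{\tau+1}{2\sqrt\tau}\le\frac{\tau+2}8<\nu_1^2\le\nu^2.$$

Suppose $\lambda$ is not real and $\nu<\nu_1$. Choose the state basis so that $\mathbf G=\mathbf I$; then $\|\mathbf v\|^2=q$. Schur triangularization gives orthonormal complex vectors $\boldsymbol\xi_1,\boldsymbol\xi_2$ with $|\boldsymbol\xi_j^*\mathbf A_l\boldsymbol\xi_j|=|\lambda|$. One of them, say $\boldsymbol\xi$, satisfies $|\boldsymbol\xi^*\mathbf v|^2\le q/2$. Put $g_t=|\boldsymbol\xi^*\mathbf x_t|$, so that $\sum_{t\le N}g_t^2=1$. By Eq. (5) and Lemma 2(b),

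$$|\lambda|\le\sum_{t=1}^Ng_tg_{t+1}\le\nu+\frac{qu_N}4\le\nu+q\Phi(\nu).$$

(b) By continuity, there is $\nu\in[\nu_0,\nu_*]$ with $1+q\Phi'(\nu)=0$. By convexity, this $\nu$ attains the minimum defining $R_\tau(q)$. Take the sequence $f=f^\nu$ of Lemma 1 with $\epsilon=-1$. It is an admissible scalar sequence with parameter $1/\|\mathbf f^\nu\|^2=q$. Equality in Eq. (6) shows that its LS coefficient is $\lambda=-R_\tau(q)$.

For $n>1$, let $\mathbf r=(f_2-\lambda f_1,\dots,f_\tau-\lambda f_N,0)$. Append $n-1\le\tau-4$ independent rows orthogonal to $\mathbf 1$, $f$, $\mathbf r$ and $\mathbf e_\tau$ in $\mathbb R^\tau$. The resulting sequence is admissible. Its new rows end in zero and $\mathbf G$ is block diagonal, so $q$ is unchanged. The first $N$ entries of $\mathbf r$ form a vector orthogonal to every row of $\mathbf X_0$. Hence the first row of $\mathbf A_l$ is $(\lambda,0,\dots,0)$, and $\lambda$ remains an eigenvalue.

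(c) The first assertion follows from Lemma 2(c). For $q\ge q_*$, the function $\nu+q\Phi(\nu)$ is nonincreasing on $[\nu_0,\nu_*]$, which gives the second.

For the lower bound on $\nu_*$, let $d=\sqrt{\tau-2}$ and consider

$$f=(y/d,\dots,y/d,\ z,\ -dy-z),\qquad y^2+z^2=1.$$

This sequence is admissible, and the negative of its LS coefficient is

$$-(1-d^{-2})y^2+(d-d^{-1})yz+z^2.$$

The maximum $\mu$ of this quadratic form is at least $1$. Its characteristic equation gives

$$\mu^2=\mu d^{-2}+(\tau-3d^{-2})/4\ge\tau/4.$$

By (a), $\nu_*\ge\mu\ge\sqrt\tau/2$. Finally, apply Theorem 2 and Eq. (3) to the extremal sequence with $q=q_*$:

$$\frac\tau4\le\nu_*^2\le\frac{(\tau+1)^2}{4\tau}-\frac{(q_*-N/2)^2}\tau.$$

This proves the remaining two bounds. □

**Corollary 3.** *Let $\tau\ge16$ and $1\le n\le\tau-3$, and consider admissible $n\times\tau$ sequences.*

*(a) If $\bar q\ge q_0$, and in particular if $R_\tau(\bar q)\ge1$, the largest spectral radius subject to $q\le\bar q$ is exactly $R_\tau(\bar q)$. The unconstrained maximum is $\nu_*$.*

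*(b) The condition $q\le\bar q$ guarantees stability if and only if*

$$\bar q\le q_c:=\max_{\nu_0\le\nu\le1}\frac{1-\nu}{\Phi(\nu)}.$$

*As $\tau\to\infty$, both $q_c$ and the corresponding leverage are asymptotic to $\pi^2/\tau^2$.*

*Proof.* Part (a) follows from Theorem 5 because $R_\tau$ is nondecreasing. The equivalence in (b) follows because $R_\tau(\bar q)\le1$ exactly when $\bar q\le q_c$.

On $[\nu_0,1]$ we have $1-\nu\le\pi^2/(2\tau^2)$. Since $0\le a_-\le1$, we also have $\Phi(\nu)\ge\Phi(1)\ge N/(2\tau)-2/N$. Thus $\limsup\tau^2q_c\le\pi^2$.

Conversely, fix $0<c<1$ and take $\nu=\cos(c\pi/\tau)$, which lies in $[\nu_0,1]$ for large $\tau$. Then $\Phi(\nu)\le u_N/2\to1/2$, so $\liminf\tau^2q_c\ge c^2\pi^2$. Let $c\to1$. □

## 4 A Closed-Form Weighted-Least-Square Solution

The weighted-least-square method of [Huang *et al.*, 2016] replaces $\mathbf L$ by $\mathbf L\mathbf W$ and transforms back to the original state basis. Let $\mathbf A(\omega)$ be the result for $\mathbf W=\mathrm{diag}(1,\dots,1,\omega)$. The LS solution is $\mathbf A(1)$, and their zero-padding solution is $\mathbf A_{zp}=\mathbf A(1-h)$.

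**Corollary 4.** *For every admissible sequence, $\mathbf A(1/\beta)$ is stable and*

$$J^2(\mathbf A(1/\beta))-J^2(\mathbf A_l)\le\frac{J^2(\mathbf A_{zp})-J^2(\mathbf A_l)}{(1+\sqrt{1-h})^2}.$$

*For the sequences of Theorem 3, $\mathbf A(\omega)$ is unstable for every $\omega>1/\beta$.*

*Proof.* Stability follows from Theorem 1. By orthogonality of the residual,

$$J^2(\mathbf A(\omega))-J^2(\mathbf A_l)=\|(\mathbf A(\omega)-\mathbf A_l)\mathbf X_0\|_F^2,$$

which is a constant multiple of $(1-\omega)^2$. The error bound follows from

$$0\le1-1/\beta\le1-\sqrt{1-h}=\frac h{1+\sqrt{1-h}}.$$

For the sequences of Theorem 3 and $\omega>1/\beta$, we have $|\det\mathbf A(\omega)|=\omega\beta>1$. □

**Remark 1.** This solution costs no more to compute than zero padding. The factor multiplying the excess error tends to $1/4$ as $h\to0$. The solution can also replace $\mathbf A_{zp}$ as the stable candidate in Algorithm 1 of [Huang *et al.*, 2016]. We have not tested that substitution experimentally.

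## 5 Conclusion

For centered data, the product of the unstable eigenvalue moduli of the LS solution is at most $\sqrt{b_1(\tau+1-b_1)/\tau}$, and equality occurs at every length. We have also characterized all LS solutions with a given positive leverage when the length is free. For $\tau\ge16$ and $n\le\tau-3$, we have found the exact worst spectral radius and the exact leverage at which instability becomes possible.

Theorem 5 does not determine the worst radius for $\tau<16$, for $n>\tau-3$, or at a prescribed $q$ outside $[q_0,q_*]$. Below that interval every LS solution is stable. Above it, where $1-h=O(1/\tau)$, Theorems 2 and 5(a) still give upper bounds.
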